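\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{{\mathbb R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Newton's problem of least resistance\\ for homogeneous convex bodies in stable straight flight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A homogeneous convex body flies freely through a rarefied medium. The pressure on its boundary is given by Newton's law, repeated impacts being neglected, and its oscillations are produced by the medium itself. We ask how small the resistance can be if the body is to fly along a straight line, and this flight is to be stable when the density of the medium is small. No bound on the length is imposed. On the plane we solve the problem among all convex bodies: the resistance is at least $1/4$ of that of a flat plate of the same width, with equality only for the equilateral triangle. For bodies of revolution flying along the axis without spin, the least ratio is $1/9$, and it is attained only by the cone of half-angle $\arcsin(1/3)$. In space without rotational symmetry there is no positive lower bound: we construct polyhedra with six vertices whose straight flight is asymptotically stable and for which the ratio is arbitrarily small.
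\end{abstract}

\section{Introduction}\label{sec:intro}

{\bf 1.1.} \ Newton's problem of least resistance \cite{N} has no solution until something forbids needles. The usual remedy is a bound on the length of the body. It was used by Newton, and it is kept in most of the modern theory, where the assumption of rotational symmetry is dropped (see, e.g., \cite{BK,BrFK,LO,W}). A constraint on the volume over a given base is studied in \cite{BW}.

Lokutsievskiy and Plakhov \cite{LP} recently considered a remedy of mechanical origin. A real body oscillates, and an oscillating needle exposes its side to the flow. Taking the law of slow oscillations as given, they found the planar convex body of fixed area with the least mean resistance. The distribution of attitudes is also given in advance in the work on rotating nonconvex bodies \cite{ARMA}, and in the isoperimetric inequalities for completely inelastic impacts \cite{KPP,Abas}.

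For a body in free flight, however, the oscillations cannot be chosen independently of the shape. They are driven by the torque of the same pressure that creates the resistance. Some bodies return to their attitude after a disturbance, and others turn away from it. This suggests the following question, which contains neither a bound on the length nor a prescribed law of oscillations.

\begin{quote}
{\it How small can the resistance of a homogeneous convex body be, relative to its cross section, if the body keeps a straight course by itself?}
\end{quote}

Homogeneity is essential here, since a slender cone can be stabilized by putting its mass near the tip.
\vspace{2mm}

{\bf 1.2.} \ Let us describe the model. Let $B\subset\R^d$, $d=2$ or $3$, be a compact convex set with nonempty interior, filled with matter of density 1. Denote by $m$ its mass, by $G$ its centroid, and by $I$ its inertia tensor about $G$. We use a frame attached to $B$. Let $v$ be the velocity of $G$ and $\Omega$ the angular velocity. For a regular point $\xi\in\partial B$ put $r=\xi-G$, and let $n$ be the outward unit normal. The normal velocity of the boundary at $\xi$ is
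$$
w=\langle v,n\rangle+\langle\Omega,\,r\times n\rangle .
$$
The particles of the medium are at rest and are reflected elastically. By Newton's law the pressure is $\varepsilon w_+^2$, where $w_+=\max\{w,0\}$ and $\varepsilon$ is twice the density of the medium. The equations of motion are
\begin{equation}\label{motion}
m(\dot v+\Omega\times v)=-\varepsilon\int_{\partial B}w_+^2\,n\,d\xi,
\qquad
I\dot\Omega+\Omega\times I\Omega=-\varepsilon\int_{\partial B}w_+^2\,r\times n\,d\xi .
\end{equation}
For $d=2$ the quantities $\Omega$, $I$ and $r\times n$ are scalars, and the term $\Omega\times I\Omega$ is absent.

This pressure law ignores repeated impacts and the disturbance of the medium by the earlier motion of the body. It is exact for a convex body in uniform translation, and it is the customary approximation when the rotation is slow. All our results are statements about system \eqref{motion} with small $\varepsilon$.
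\vspace{2mm}

{\bf 1.3.} \ Let $C$ be the resistance of the body divided by the resistance of a flat plate that faces the flow and has the same cross section. The answer to the question consists of three parts.

$\bullet$ \ On the plane, every stable straight flight has $C\ge1/4$. The unique optimal body is the equilateral triangle (Theorem \ref{t:plane}). No symmetry or smoothness is assumed.

$\bullet$ \ For bodies of revolution moving along the axis, and perturbations without spin, the sharp bound is $C\ge1/9$. The unique optimal body is a cone (Theorem \ref{t:rev}).

$\bullet$ \ Among all convex bodies in $\R^3$ the infimum is zero. There are stable polyhedra of length about $L$, with cross section of fixed size, for which $C=O(L^{-2})$ (Theorem \ref{t:space}). This is the order of the least resistance when stability is not required at all.

It is known since \cite{BrFK} that giving up rotational symmetry lowers the minimum in Newton's problem. Under the requirement of stability, it lowers the value from $1/9$ to zero.
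\vspace{2mm}

{\bf 1.4.} \ The stability of particular shapes in Newtonian flow is a classical subject of flight mechanics; see, e.g., \cite{RA}. Within the families of wedges and of circular cones, the thresholds $1/4$ and $1/9$ follow at once from the textbook formulas for the center of pressure. The content of Theorems \ref{t:plane} and \ref{t:rev} is that no other shape does better. Free motion in a rarefied medium has been studied for rough discs \cite{PTG,Kryzh} and for a rod \cite{DP}. In a different flow regime, the experiments of \cite{Amin} show that slender homogeneous cones tumble, while cones of intermediate angle fly straight. In statics, the restrictions that homogeneity and convexity put on the equilibria of a body are the subject of \cite{VD}. We are not aware of earlier work on minimizing Newton's resistance over all homogeneous convex bodies under a stability constraint.

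\section{Statement of the problem}\label{sec:statement}

{\bf 2.1.} \ Fix a unit vector $e$, the direction of flight. The {\it shadow} $S$ of $B$ is its orthogonal projection on $e^\perp$. Put $c=\langle e,n\rangle$ and $d\sigma=c_+\,d\xi$. Thus $\sigma$ is the Lebesgue measure of $S$ lifted to the front part of $\partial B$. The {\it resistance} and the {\it drag coefficient} are
$$
R\eqdef\int c^2\,d\sigma,\qquad C\eqdef R/|S| .
$$

\begin{definition}
The body is in {\it straight flight} in the direction $e$ if the lift and the torque vanish:
\begin{equation}\label{straight}
\int c\,n\,d\sigma=Re,\qquad \int c\;r\times n\,d\sigma=0 .
\end{equation}
Equivalently, \eqref{motion} has a solution with $\Omega=0$ and with $v$ a positive multiple of $e$.
\end{definition}

The body slows down, so perturbations should be compared with its current speed. Put
$$
v_0=\langle v,e\rangle,\qquad \delta=v/v_0-e\in e^\perp,\qquad \lambda=\Omega/v_0,
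$$
and take $\int v_0\,dt$ as the new time. System \eqref{motion} is homogeneous of degree two in $(v,\Omega)$. Hence $(\delta,\lambda)$ satisfies an autonomous system, which is of class $C^1$ because $w\mapsto w_+^2$ is. A straight flight is the zero solution of this system.

\begin{definition}
A straight flight is {\it stable} if the zero solution is asymptotically stable for all sufficiently small $\varepsilon>0$. It is {\it unstable} if the zero solution is unstable in the sense of Lyapunov for all sufficiently small $\varepsilon>0$. The bound on $\varepsilon$ may depend on the body.
\end{definition}

Our problem is the following:
\begin{equation}\label{problem}
\text{Minimize $C$ over homogeneous convex bodies in stable straight flight.}
\end{equation}
It is invariant under similarities.
\vspace{2mm}

{\bf 2.2.} \ At the zero solution $\dot v_0=-\varepsilon Rv_0^2/m$. Therefore the linearized system is
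\begin{equation}\label{lin}
\delta'=-\lambda\times e-\frac{\varepsilon}{m}\Big(2\int w_1\,n_\perp\,d\sigma-R\delta\Big),
\qquad
I\lambda'=-\varepsilon\Big(2\int w_1\;r\times n\,d\sigma-\frac Rm I\lambda\Big),
\end{equation}
where $w_1=\langle\delta,n\rangle+\langle\lambda,r\times n\rangle$ and $n_\perp=n-ce$.

We use coordinates $x,y$ (and $z$, if $d=3$) such that $e$ points in the negative $x$-direction. The coordinate $x$ is called the {\it depth}. Suppose that $d=2$, or that $d=3$ and $B$ is symmetric about the plane $z=0$. Then motions in the $xy$-plane form an invariant subsystem. For these {\it plane motions} $\delta$ and $\lambda$ are scalars, and \eqref{lin} becomes
\begin{equation}\label{lin2}
\delta'=\lambda-\frac\varepsilon m\big((A-R)\delta+k\lambda\big),
\qquad
I\lambda'=-\varepsilon\Big(k\delta+\Big(\Gamma-\frac{RI}m\Big)\lambda\Big).
\end{equation}
Here $I$ is the moment of inertia for rotations in that plane, and
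$$
\mu=(x-x_G)\,n_y+(y-y_G)\,c,\qquad
A=2\int n_y^2\,d\sigma,\qquad k=2\int n_y\,\mu\,d\sigma,\qquad \Gamma=2\int\mu^2\,d\sigma .
$$
We call $k$ the {\it stiffness}.

\begin{lemma}\label{l:lin}
(a) If $k<0$, the flight is unstable, already within the class of plane motions.

(b) Suppose that either $k>0$ and $A\ge2R$, or $k=0$, $A>R$ and $\Gamma>RI/m$. Then for small $\varepsilon$ both eigenvalues of \eqref{lin2} have negative real parts.
\end{lemma}

\begin{proof}
The matrix of \eqref{lin2} has determinant $\varepsilon k/I+O(\varepsilon^2)$ and trace $-\varepsilon\big((A-2R)/m+\Gamma/I\big)$. If $k<0$, there is a positive eigenvalue for small $\varepsilon$, which implies instability. If $k>0$, then $\Gamma>0$, so the determinant is positive for small $\varepsilon$ and the trace is negative. If $k=0$, the matrix is triangular with negative diagonal entries.
\end{proof}

\begin{remark}
For $k>0$ the eigenvalues are $\pm i\sqrt{\varepsilon k/I}+O(\varepsilon)$. So small free oscillations are automatically slow in a rarefied medium, in agreement with the hypothesis made in \cite{LP}. If all eigenvalues of \eqref{lin} have negative real parts, then after a small disturbance $\lambda$ decays exponentially in the new time. The total rotation $\int|\Omega|\,dt$ is then finite, and the direction of flight in space has a limit.
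\end{remark}

{\bf 2.3.} \ A bar, as in $\bar f$, denotes the mean value over the shadow. Two classical facts will be used.
\vspace{2mm}

$\bullet$ \ {\it Berwald's inequality} \cite{Ber}. If $f\ge0$ is concave on a convex body of dimension $j$, then
\begin{equation}\label{Berwald}
\overline{f^2}\le\frac{2(j+1)}{j+2}\,\bar f^{\,2}.
\end{equation}

$\bullet$ \ The projection of the centroid of a planar convex body on a line lies in the middle third of the projection of the body \cite{BF}.
\vspace{2mm}

The paper is organized as follows. In Section \ref{sec:plane} problem \eqref{problem} is solved on the plane, and in Section \ref{sec:rev} for bodies of revolution. In Section \ref{sec:space} we construct stable three-dimensional bodies with arbitrarily small drag coefficient.

\section{Solution of the problem on the plane}\label{sec:plane}

\begin{theorem}\label{t:plane}
Let a homogeneous convex body $B\subset\R^2$ be in straight flight.

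(a) If $k\ge0$, then $C\ge1/4$. Equality holds only if $B$ is an equilateral triangle moving vertex first along its axis of symmetry.

(b) This flight of the equilateral triangle is stable and has $C=1/4$.

Thus every straight flight with $C<1/4$ is unstable, and the equilateral triangle is the unique solution of problem \eqref{problem}.
\end{theorem}

The idea is to attach to the body a point that plays the role of the apex of a wedge. When depths are measured from this point, the condition $k\ge 0$ says that the mean depth of the front is at least $1-C$ times the depth of the centroid. We then show that for $C\le1/4$ the ratio of these depths is at most $3/4$. Both equalities in \eqref{straight} are needed for this.

In Lemmas \ref{l:apex}--\ref{l:centroid} we assume that $B$ is in straight flight, that $|S|=1$ and that $C\le1/4$. The front part of $\partial B$ is the graph $x=u(y)$ of a continuous convex function on $S$. Put $p=u'$. Then
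$$
c^2=\frac1{1+p^2},\qquad n=(-c,\,cp),\qquad \int c^2=C,\qquad\int c^2p^2=1-C .
$$
Here and in the rest of the section, integrals are over $S$ with respect to $y$. Conditions \eqref{straight} and the stiffness take the form
\begin{gather}
\int c^2p=0,\qquad \int c^2\big(y-y_G+p(u-x_G)\big)=0,\label{trim}\\
\frac k2=\int c^2p\,\big(y-y_G+p(u-x_G)\big).\label{stiff}
\end{gather}
Let $u^*(q)=\max_{y\in S}(qy-u(y))$ be the Legendre transform of $u$. It is a finite convex function on $\R$. Put
$$
\tau(y)\eqdef yp(y)-u(y)=u^*(p(y)).
$$
Both $p$ and $\tau$ are integrable.

\begin{lemma}\label{l:apex}
The origin of coordinates can be chosen so that
\begin{equation}\label{orth}
\int c^2\tau=\int c^2p\,\tau=0 .
\end{equation}
With this choice $u\ge0$, the shadow is $S=[-b,a]$ with $a,b\ge4/9$, and
\begin{equation}\label{reduced}
\bar y=Cy_G,\qquad k/2=\bar u-(1-C)\,x_G .
\end{equation}
\end{lemma}

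\begin{proof}
Moving the origin to $(x_0,y_0)$ adds $x_0-py_0$ to $\tau$. Since $\int c^2p=0$, this adds $Cx_0$ to the first integral in \eqref{orth} and $-(1-C)y_0$ to the second. So both can be made zero.

The identities
$$
c^2(y+pu)=y-c^2p\,\tau,\qquad c^2p\,(y+pu)=u+c^2\tau
$$
turn \eqref{trim} and \eqref{stiff} into \eqref{reduced}. Jensen's inequality for the probability measure $c^2dy/C$ gives
$$
-\min u=u^*(0)\le\frac1C\int c^2\,u^*(p)=0 .
$$
Finally, $\bar y$ is the midpoint of $S$, so $1/6\ge|y_G-\bar y|=(1/C-1)|\bar y|\ge3|\bar y|$. Hence $a=1/2+\bar y$ and $b=1/2-\bar y$ are at least $4/9$.
\end{proof}

We keep this origin, and we fix a point $y_N\in S$ where $u$ is minimal. The next lemma is proved by counting sign changes, a standard method in the theory of convex inequalities \cite{KN}.

\begin{lemma}\label{l:sign}
Let $g=g_-$ for $y<y_N$ and $g=g_+$ for $y>y_N$, where $g_\pm\ge0$ are constants satisfying
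\begin{equation}\label{hyp}
C\max\{g_-,g_+\}\le\int g .
\end{equation}
Then $\int g\tau\ge0$. In particular $\bar\tau\ge0$. Moreover, $\bar\tau=0$ only if $\tau=0$ almost everywhere.
\end{lemma}

\begin{proof}
Adding a positive constant to $g$ preserves \eqref{hyp}. So by passing to the limit we may assume that $g_\pm>0$. Put
$$
\alpha=\frac1C\int g,\qquad\beta=\frac1{1-C}\int gp,\qquad \varphi=g-c^2(\alpha+\beta p).
$$
Then $\int\varphi=\int\varphi p=0$, and $\int g\tau=\int\varphi\tau$ by \eqref{orth}.

The sign of $\varphi$ is that of $g(1+p^2)-\alpha-\beta p$. We have $g=g_+$ where $p>0$ and $g=g_-$ where $p<0$. Each of the two polynomials $g_\pm(1+q^2)-\alpha-\beta q$ has positive leading coefficient, and by \eqref{hyp} is nonpositive at $q=0$. Hence there are numbers $q_-\le0\le q_+$ such that $\varphi\le0$ where $p\in[q_-,q_+]$, and $\varphi>0$ elsewhere.

Let $\psi$ be the affine function that agrees with $u^*$ at $q_-$ and $q_+$. If $q_-=q_+$, take a supporting affine function of $u^*$ at this point. By convexity, $u^*\le\psi$ on $[q_-,q_+]$ and $u^*\ge\psi$ outside. Therefore
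$$
\int g\tau=\int\varphi\,\big(u^*(p)-\psi(p)\big)\ge0 .
$$

For $g=1$ condition \eqref{hyp} holds, and $\varphi=c^2(p-q_-)(p-q_+)$. If $\bar\tau=0$, it follows that $\tau=\psi(p)$ almost everywhere. Then \eqref{orth} gives $\int c^2\tau^2=\int c^2\tau\,\psi(p)=0$.
\end{proof}

\begin{lemma}\label{l:second}
We have $\int u\tau\ge0$.
\end{lemma}

\begin{proof}
Since $u^*(0)\le0$ and $a,b>0$, the set $\{u^*\le0\}$ is a bounded segment $[p_-,p_+]$ containing $0$, and $u^*(p_\pm)=0$. Choose $y_+\in[y_N,a]$ such that $p\le p_+$ on $(y_N,y_+)$ and $p>p_+$ on $(y_+,a)$. Then $\tau\le0$ on the first of these intervals and $\tau>0$ on the second. The maximum that defines $u^*(p_+)$ is attained at $y_+$. Hence
\begin{equation}\label{tangent}
u(y_+)=p_+y_+,\qquad u(y)\ge p_+y\quad\text{for all } y\in S .
\end{equation}
Define $y_-\in[-b,y_N]$ symmetrically, and let $g$ be the step function of Lemma \ref{l:sign} with $g_\pm=u(y_\pm)$. The function $u$ is monotone on each side of $y_N$, so $(u-g)\tau\ge0$ almost everywhere. Thus $\int u\tau\ge\int g\tau$, and it remains to check \eqref{hyp}.

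By symmetry we may assume that $g_+\ge g_-$. If $a-y_N\ge1/4$, then $\int g\ge g_+/4\ge Cg_+$. Otherwise $y_N>a-1/4\ge a/4$, and \eqref{tangent} gives
$$
\int g\ \ge\ u(y_N)\ \ge\ p_+y_N\ \ge\ \frac{p_+a}4\ \ge\ \frac{g_+}4\ \ge\ Cg_+ .
$$
So \eqref{hyp} holds in both cases.
\end{proof}

\begin{lemma}\label{l:centroid}We have $x_G\ge\frac43\bar u$. Equality is possible only if $B$ is a triangle whose front consists of two sides meeting at the origin.
\end{lemma}

\begin{proof}
Put $L_+=u(a)$ and $L_-=u(-b)$. After a reflection we may assume that $\kappa\eqdef L_+-L_-\ge0$. The chord joining the two ends of the front is the graph of
$$
\ell(y)=\bar\ell+\kappa(y-\bar y),\qquad \bar\ell=(L_++L_-)/2 .
$$
It divides $B$ into the head $B_0=\{u(y)\le x\le\ell(y)\}$ and the tail $B_1=B\cap\{x\ge\ell(y)\}$. The tail may reduce to the chord. Put $f=\ell-u$ and $H=\ell(0)=\bar\ell-\kappa\bar y$. The function $f$ is concave and nonnegative. It is not identically zero, since otherwise $p$ would be constant, hence zero by \eqref{trim}, and $C$ would equal 1.

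Integrating by parts and using $a,b=1/2\pm\bar y$, we obtain
\begin{align*}
\bar\tau&=aL_++bL_--2\bar u=\bar\ell+\kappa\bar y-2\bar u,\\
2\int u\tau&=aL_+^2+bL_-^2-3\int u^2=\bar\ell^{\,2}+\frac{\kappa^2}4+2\kappa\bar y\,\bar\ell-3\int u^2 .
\end{align*}
The first identity gives
\begin{equation}\label{means}
\frac43\,\bar u=\frac23\big(\bar\ell+\kappa\bar y-\bar\tau\big),\qquad 2\bar f=H+\bar\tau .
\end{equation}
Since $\int\ell^2=\bar\ell^{\,2}+\kappa^2/12$, the second identity and Lemma \ref{l:second} give
\begin{equation}\label{squares}
\int(\ell^2-u^2)\ge\frac23\,\bar\ell H .
\end{equation}
Recall that $\bar\tau\ge0$ by Lemma \ref{l:sign}. We consider two cases.
\vspace{2mm}

(i) Let $\bar y\ge0$. The mean value of the affine function $\ell(y)-x$ over $B_0$ equals $\overline{f^2}/(2\bar f)$. By \eqref{Berwald} this is at most $\frac23\bar f$. On $B_1$ the function is nonpositive. Hence
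$$
\ell(y_G)-x_G\le\frac23\bar f=\frac13\big(\bar\ell-\kappa\bar y+\bar\tau\big),
$$
with strict inequality if $B\ne B_0$. Using \eqref{means} and $y_G=\bar y/C$, we get
$$
x_G-\frac43\,\bar u\ \ge\ \kappa\bar y\Big(\frac1C-\frac43\Big)+\frac{\bar\tau}3\ \ge\ 0 .
$$

(ii) Let $\bar y<0$. Then $H\ge\bar\ell$. By \eqref{means} and \eqref{squares}, the depth of the centroid of $B_0$ is
$$
\frac1{2\bar f}\int(\ell^2-u^2)\ \ge\ \frac23\Big(\bar\ell-\frac{\bar\ell}{H+\bar\tau}\,\bar\tau\Big)\ \ge\ \frac23\big(\bar\ell-\bar\tau\big)\ \ge\ \frac43\,\bar u .
$$
The middle inequality is strict if $\bar\tau>0$. If $B\ne B_0$, then $B_1$ is a convex body with shadow $S$. Its centroid lies strictly behind the chord and has $y\ge-b+1/3$. So its depth is greater than
$$
\ell(-b+1/3)=\frac{L_++2L_-}3\ \ge\ \frac23\,\bar\ell\ \ge\ \frac43\,\bar u .
$$
Since $G$ is a convex combination of the two centroids, $x_G\ge\frac43\bar u$.
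\vspace{2mm}

In both cases equality requires $B=B_0$ and $\bar\tau=0$. By Lemma \ref{l:sign}, we then have $yu'=u$ almost everywhere. So $u(y)/y$ is constant on each side of $y=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:plane}]
(a) Scale $B$ so that $|S|=1$, and suppose that $k\ge0$ and $C\le1/4$. By \eqref{reduced} and Lemma \ref{l:centroid},
$$
0\le k/2=\bar u-(1-C)x_G\le(C-1/4)\,x_G .
$$
Here $x_G>0$ because $u\ge0$. Hence $C=1/4$, and $B$ is a triangle with apex at the origin. For such a triangle $y_G=(a-b)/3=\frac23\bar y$. Together with $\bar y=Cy_G$ this gives $\bar y=0$, that is, $a=b=1/2$.

Let $p_1$ and $p_2$ be the values of $|p|$ on the two front sides. The lift vanishes, so $p_1/(1+p_1^2)=p_2/(1+p_2^2)$. Thus either $p_1p_2=1$ or $p_1=p_2$. The first possibility gives $C=1/2$. Therefore $p_1=p_2=\sqrt3$, and the triangle is equilateral.
\vspace{2mm}

(b) Take the triangle with side 1. Conditions \eqref{straight} hold by symmetry, and $R=C=1/4$, $A=3/2$, $I/m=1/12$. On each front side $\mu$ is the signed distance from the midpoint of the side. Hence $k=0$ and $\Gamma=1/6>1/48=RI/m$. Lemma \ref{l:lin}(b) applies.

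The last sentence of the theorem follows from (a), (b) and Lemma \ref{l:lin}(a).
\end{proof}

For bodies of fixed area, the normalization used in \cite{LP}, we get the following.

\begin{corollary}
Let $L\ge2$. Consider homogeneous convex planar bodies of area 1 that are in stable straight flight and have length at most $L$ in the direction of flight. The infimum of their resistance lies between $1/(4L)$ and $2/L$.
\end{corollary}

\begin{proof}
The lower bound follows from $|S|\ge1/L$ and Theorem \ref{t:plane}. For the upper bound take a right triangle of area 1 with hypotenuse $L$. Let it move with the right angle first, along the median from that vertex. Then $|S|=4/L$. The two front sides have equal shadows and $p_1p_2=1$, so the lift vanishes, $C=1/2$ and $A=2R$. With the origin at the apex we have $\tau=0$, $\bar y=y_G=0$ and $\bar u=\frac34x_G$. By the computation leading to \eqref{reduced}, the torque vanishes and $k>0$. The flight is stable by Lemma \ref{l:lin}(b).
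\end{proof}

For comparison, a thin isosceles wedge of area 1 and length $L$ has resistance about $2L^{-5}$.

\section{The case of bodies of revolution}\label{sec:rev}

Let $B\subset\R^3$ be a body of revolution with axis parallel to $e$. Then \eqref{straight} holds by symmetry. The pressure never produces a torque about the axis, so the spin $\langle\Omega,e\rangle$ is a constant of motion and cannot be damped. We therefore consider motions with zero spin. For them, \eqref{lin} splits into two copies of \eqref{lin2}.

\begin{theorem}\label{t:rev}
Let a homogeneous convex body of revolution in $\R^3$ fly along its axis.

(a) If $k\ge0$, then $C\ge1/9$. Equality holds only for the right circular cone of half-angle $\arcsin(1/3)$ moving vertex first.

(b) This flight of the cone is stable within the class of motions with zero spin, and has $C=1/9$.

In particular, every axial flight with $C<1/9$ is unstable.
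\end{theorem}

\begin{proof}
(a) We may assume that $S$ is the unit disc. Use polar coordinates $(\varrho,\theta)$ in $S$. The front is a graph $x=u(\varrho)$, where $u$ is convex and nondecreasing. Put $p=u'$ and $\tau=\varrho p-u$, and choose the origin on the axis so that $\overline{c^2\tau}=0$. Convexity gives $\tau\ge-u(0)$. Hence $u(0)\ge0$ and $x_G>0$.

We have $n_y=cp\cos\theta$ and $\mu=c\,\big(\varrho+p(u-x_G)\big)\cos\theta$. Since $c^2p(\varrho+pu)=u+c^2\tau$,
$$
k/\pi=\bar u-(1-C)\,x_G .
$$
The function $\tau$ is nondecreasing in $\varrho$, and $c^2$ is nonincreasing. Chebyshev's integral inequality gives $0=\overline{c^2\tau}\le C\bar\tau$, so $\bar\tau\ge0$. Equality requires that one of the two functions be constant, and then $p$ is constant.

Put $L=u(1)$. Integration by parts gives $\bar\tau=2L-3\bar u$. Apply \eqref{Berwald} with $j=2$ to $f=L-u$. Since $L-x$ is negative on the part of $B$ behind the plane $x=L$,
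$$
L-x_G\le\frac{\overline{f^2}}{2\bar f}\le\frac34\,(L-\bar u).
$$
The first inequality is strict if this part is nonempty. It follows that $x_G\ge\frac98\bar u+\frac18\bar\tau$, and so
$$
k/\pi\le(C-1/9)\,x_G-\bar\tau/9 .
$$
If $k\ge0$, then $C\ge1/9$. In the case of equality $p$ is constant and $B$ has no part behind the plane $x=L$. So $B$ is a cone with $c=1/3$.
\vspace{2mm}

(b) This cone has radius 1 and height $2\sqrt2$. One finds $\mu=(3\varrho-2)\cos\theta$, whence $k=0$ and $\Gamma=\pi/2$. Further, $R=\pi/9$, $A=8\pi/9$ and $I/m=9/20$. Lemma \ref{l:lin}(b) applies. The last sentence of the theorem follows from Lemma \ref{l:lin}(a).
\end{proof}

\begin{remark}
The drag coefficient of Newton's optimal body of revolution tends to zero as the admissible length grows. Once it is below $1/9$, a homogeneous copy of this body cannot keep the attitude for which it was designed.
\end{remark}

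\section{Stable bodies of arbitrarily small resistance in space}\label{sec:space}

\begin{theorem}\label{t:space}
For all sufficiently large $L$ there is a homogeneous convex polyhedron $B_L\subset\R^3$, with six vertices and a plane of symmetry, that has the following properties.

(a) $B_L$ is in stable straight flight in the direction $e$. Stability holds with respect to all small perturbations of $v$ and $\Omega$.

(b) The length of $B_L$ in the direction $e$ lies between $L$ and $2L$. Its shadow contains a fixed disc and is contained in another fixed disc.

(c) $C=O(L^{-2})$ as $L\to\infty$.

In particular, for $d=3$ the infimum in problem \eqref{problem} is zero. So is the infimum of $R$ over homogeneous convex bodies of volume 1 in stable straight flight.
\end{theorem}

\begin{remark}
The order $L^{-2}$ cannot be improved for convex bodies satisfying (b), stable or not. Indeed, over the disc concentric with the inner one and of half its radius, the front is the graph of a convex function with gradient $O(L)$.
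\end{remark}

The body is a long flat arrowhead. The flow meets three of its faces: a wide bottom, inclined at a small angle, and two narrow sides. The centroids of these faces lie at about two thirds of the length. A hump on the top, hidden from the flow, moves the centroid of the body in front of them. The pressure on the sides is much higher than on the bottom, so a slight tilt of the sides cancels the lift. This cancellation takes place behind the centroid and creates almost no torque.

\begin{proof}[Proof of Theorem \ref{t:space}]
(i) {\it The body.} Let $s$ and $L$ be such that
$$
\eta\eqdef1/s\qquad\text{and}\qquad\zeta\eqdef s/L
$$
are small. Let $\gamma$ be close to 1 and $t$ close to 0. Define $B$ as the convex hull of the points
\begin{gather*}
O=(0,0,0),\qquad P_\pm=(L,\,-1,\,\pm s),\qquad T=\big(\tfrac L3,\,-\tfrac1{20},\,0\big),\\
Q_\pm=\big(L(1+t),\ -\tfrac9{10},\ \pm s(1+t-\gamma\eta^2)\big).
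\end{gather*}
In the coordinates $(\hat x,y,\hat z)=(x/L,\,y,\,z/s)$ the body depends only on $t$ and $\gamma\eta^2$. For $t=\eta=0$ it is given by
\begin{equation}\label{limitbody}
|\hat z|\le\hat x\le1,\qquad
-\hat x\le y\le\min\Big\{-\tfrac3{20}\hat x-\tfrac34|\hat z|,\ \ \tfrac38-\tfrac{51}{40}\hat x\Big\}.
\end{equation}
The outward normals of the {\it bottom} $OP_+P_-$ and of the {\it sides} $OP_\pm Q_\pm$ have negative $x$-component. Those of the other faces, $OQ_\pm T$, $Q_+Q_-T$ and $P_+P_-Q_-Q_+$, have positive $x$-component. The last face remains planar when the parameters vary, since $P_+P_-$ is parallel to $Q_+Q_-$. Hence for small $t$ and $\eta$ the list of faces is the same, and the front consists of the bottom and the sides. Also, $\hat x_G$ and $y_G$ are smooth functions of $t$ and $\gamma\eta^2$.

The body \eqref{limitbody} is the union of the pyramid $OP_+P_-Q_-Q_+$ and the tetrahedron $OQ_+Q_-T$. Their volumes are $1/15$ and $1/12$, and their centroids have $\hat x=3/4$ and $\hat x=7/12$. So for this body
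\begin{equation}\label{margin}
\hat x_G=\frac{71}{108}=\frac23-\frac1{108},
\end{equation}
while the centroid of each front face has $\hat x=2/3$.
\vspace{2mm}

(ii) {\it Straight flight.} Put $h=\frac1{10}+t$ and $h_1=h-\gamma\eta^2$. The outward area vectors of the bottom and of the sides are
$$
N_0=-s\,(1,\,L,\,0),\qquad N_\pm=\frac L2\,(-\zeta h_1,\ \gamma\eta,\ \pm h).
$$
The shadow of the bottom has area $s$, and the shadows of the sides have total area $sh_1$. The value of $c^2$ is $\eta^2\zeta^2\chi_0$ on the bottom and $\zeta^2\chi_1$ on the sides, where
$$
\chi_0=\frac1{1+\eta^2\zeta^2},\qquad \chi_1=\frac{h_1^2}{h^2+\zeta^2h_1^2+\gamma^2\eta^2}.
$$
In particular,
\begin{equation}\label{Csmall}
C\le\zeta^2 .
\end{equation}

A face with area vector $N$ contributes $c^2N$ to the first integral in \eqref{straight}, and this vector is applied at the centroid of the face. The contributions of the bottom and of the pair of sides are, respectively,
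$$
(-s\eta^2\zeta^2\chi_0,\ -\zeta\chi_0,\ 0)\qquad\text{and}\qquad(-s\zeta^2h_1\chi_1,\ \zeta\gamma\chi_1,\ 0).
$$
The corresponding centroids have $(x,y)=(\frac23L,-\frac23)$ and $(x,y)=(\frac{2+t}3L,-\frac{19}{30})$. By symmetry, the $z$-component of the force and the $x$- and $y$-components of the torque vanish. The two remaining conditions in \eqref{straight} are equivalent to the system
\begin{equation}\label{trim3}
\gamma\chi_1=\chi_0,\qquad
\chi_0\,t=3\zeta^2\Big[\eta^2\chi_0\big(y_G+\tfrac23\big)+h_1\chi_1\big(y_G+\tfrac{19}{30}\big)\Big].
\end{equation}
All terms here are smooth in $(\gamma,t,\eta,\zeta)$ near $(1,0,0,0)$. For $\eta=\zeta=0$ the equations read $\gamma=1$, $t=0$. By the implicit function theorem, \eqref{trim3} has a solution for all small $\eta$ and $\zeta$, with $\gamma\to1$ and $t\to0$ as $(\eta,\zeta)\to0$. We fix this solution.

Below, arrows denote limits as $(\eta,\zeta)\to0$. In this limit the bottom carries the fraction $10/11$ of the measure $\sigma$ and has $n\to(0,-1,0)$. The sides carry the fraction $1/11$ and have $n\to(0,0,\pm1)$. Also $R/|S|\to0$.
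\vspace{2mm}

(iii) {\it Plane perturbations.} Because of the symmetry, \eqref{lin} splits into system \eqref{lin2} for $(\delta_y,\lambda_z)$ and a system for $(\delta_z,\lambda_x,\lambda_y)$. For the first one, \eqref{margin} gives
$$
\frac k{2|S|L}\to\frac{10}{11}\cdot\frac1{108},\qquad\frac A{2|S|}\to\frac{10}{11}.
$$
So $k>0$ and $A>2R$ for small $\eta$ and $\zeta$, and Lemma \ref{l:lin}(b) applies.
\vspace{2mm}

(iv) {\it Lateral perturbations.} Put $\omega=(\omega_1,\omega_2)=(-\lambda_y,\lambda_x)$. These are the rates of yaw and roll. In the second system $w_1=\delta_zn_z+\langle\omega,\tilde\mu\rangle$, where
$$
\tilde\mu=\big((x-x_G)\,n_z+zc,\ \ (y-y_G)\,n_z-zn_y\big).
$$
The system is
\begin{equation}\label{lateral}
\delta_z'=\omega_1-\frac\varepsilon m\big((\tilde A-R)\delta_z+\langle\tilde k,\omega\rangle\big),\qquad
J\omega'=-\varepsilon\Big(\tilde k\,\delta_z+\tilde\Gamma\omega-\frac RmJ\omega\Big),
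\end{equation}
where
$$
\tilde A=2\int n_z^2\,d\sigma,\qquad\tilde k=2\int n_z\,\tilde\mu\,d\sigma,\qquad\tilde\Gamma=2\int\tilde\mu\otimes\tilde\mu\,d\sigma,
$$
$$
J=\int_B\begin{pmatrix}(x-x_G)^2+z^2&(x-x_G)(y-y_G)\\(x-x_G)(y-y_G)&(y-y_G)^2+z^2\end{pmatrix}dx\,dy\,dz .
$$
Denote $\alpha=(\tilde A-R)/m$, \ $\beta=J^{-1}\tilde k$ and $M=J^{-1}\tilde\Gamma-(R/m)\,\mathrm{Id}$. The characteristic polynomial of \eqref{lateral} is
\begin{multline*}
(X+\varepsilon\alpha)\det(X+\varepsilon M)+\varepsilon\big\langle(1,0)-\varepsilon\tilde k/m,\ \adj(X+\varepsilon M)\,\beta\big\rangle\\
=X^3+\varepsilon(\alpha+\tr M)X^2+\big(\varepsilon\beta_1+O(\varepsilon^2)\big)X+\varepsilon^2(M_{22}\beta_1-M_{12}\beta_2)+O(\varepsilon^3).
\end{multline*}
By the Routh--Hurwitz criterion, all its roots have negative real parts for small $\varepsilon$, provided that
\begin{equation}\label{RH}
\alpha+\tr M>0,\qquad M_{22}\beta_1-M_{12}\beta_2>0,\qquad(\alpha+M_{11})\beta_1+M_{12}\beta_2>0 .
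\end{equation}

Let $D=\diag(L,s)$. The signs in \eqref{RH} do not change if $\alpha,\beta,M$ are replaced by
$$
\hat\alpha=\frac m{|S|}\,\alpha,\qquad\hat\beta=\frac m{|S|}\,D\beta,\qquad\hat M=\frac m{|S|}\,DMD^{-1}.
$$
The matrix $D^{-1}JD^{-1}/m$ tends to the diagonal matrix whose entries are the mean values of $(\hat x-\hat x_G)^2$ and $\hat z^2$ over the body \eqref{limitbody}. Next,
$$
D^{-1}\tilde\mu=\big((\hat x-\hat x_G)\,n_z+\zeta\hat zc,\ \ \eta(y-y_G)\,n_z-\hat zn_y\big).
$$
This vector tends to $(0,\hat z)$ on the bottom and to $(\pm(\hat x-\hat x_G),0)$ on the sides. Hence $D^{-1}\tilde\Gamma D^{-1}/|S|$ also tends to a positive definite diagonal matrix. By \eqref{margin},
$$
\frac{D^{-1}\tilde k}{2|S|}\to\Big(\frac1{11}\cdot\frac1{108},\ 0\Big),\qquad\frac{\tilde A}{2|S|}\to\frac1{11}.
$$
It follows that $\hat\alpha$, $\hat\beta_1$, $\hat M_{11}$ and $\hat M_{22}$ have positive limits, while $\hat\beta_2\to0$ and $\hat M_{12}\to0$. So \eqref{RH} holds for small $\eta$ and $\zeta$.
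\vspace{2mm}

(v) We have found $\eta_0>0$ such that $B$ is in stable straight flight whenever $0<\eta,\zeta\le\eta_0$. Fix $s=1/\eta_0$ and let $B_L$ be the body corresponding to $L\ge s^2$. This gives (a). The shadow of $B_L$ is bounded uniformly in $L$ and contains the triangle with vertices $(y,z)=(0,0)$ and $(-1,\pm s)$. Since $t$ is small, (b) follows. Claim (c) follows from \eqref{Csmall}. Finally, the volume of $B_L$ tends to infinity and $R\to0$, so scaling $B_L$ to volume 1 only decreases its resistance.
\end{proof}

\section{Conclusion}

We have replaced the prescribed oscillations of a body by the oscillations that the medium itself produces, and asked for the least resistance compatible with stable straight flight. For homogeneous convex bodies governed by \eqref{motion}, the answers are as follows.

\begin{center}
\begin{tabular}{l|c|l}
class of bodies & $\inf C$ & optimal body\\ \hline
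all planar bodies & $1/4$ & equilateral triangle\\
bodies of revolution (axial flight, no spin) & $1/9$ & cone of half-angle $\arcsin\frac13$\\
all three-dimensional bodies & $0$ & none
\end{tabular}
\end{center}

In the first two classes stability takes the place of Newton's bound on the length, and the problem has a unique solution with no free parameter. In the third class stability does not even change the order of the least resistance of long bodies.

Our lower bounds concern straight flight only. They say nothing about bodies that settle into a curved path or into sustained oscillations. We also leave open whether a positive lower bound holds in $\R^3$ for bodies that are invariant under a nontrivial rotation of finite order about the direction of flight.

\end{document}
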